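# A classification of strong theorems of alternatives in convex conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all convex cones $C\subseteq\mathbb R^n$, closed or not, for which the system $Ax=0$, $x\in C$ has a strong alternative $A^Tz\in D$ with a set $D$ independent of $A$. We solve the same problem for the system $Ax=b$, $x\in C$. Both answers are stated in terms of the faces of the closure of $C$.

We then list the homogeneous theorems for several standard cones. There are exactly two over the semidefinite cone of order at least three. The same holds for nonnegative forms and for sums of squares in at least two variables, binary quadratic forms excepted. Over the copositive cone of order $n\ge3$ there is Gordan's theorem and one further theorem for each nonempty upward closed family of graphs on $n$ labelled vertices.

We also write the two Farkas systems over two unrelated convex cones containing the origin. At least one system is solvable for all data exactly when the cones contain a polyhedral cone and its dual. As an application of the classification, we find the weakest Slater type condition for completely positive programs of order $n\ge3$.

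*Keywords:* convex conic programming, theorems of alternatives, strong duality, copositive programming

*2020 MSC:* 90C25, 90C46, 90C22

## 1. Introduction

Duality in linear programming rests on the theorems of Farkas, Gordan, Stiemke, Motzkin and Tucker [1]. Each of them keeps certain faces of the nonnegative orthant and removes the others. Each is strong: for all data, exactly one of two systems is solvable.

For a general convex cone most of this freedom is lost. Trnovská and Hrdina [2] consider two extreme cases. If the whole boundary is kept, the alternatives of the Farkas lemma are weak in general. If the whole relative boundary is removed, they become strong, and this leads to a characterization of bounded optimal solution sets (see also [3]). The question arises which parts of the boundary can be kept, and hence which strong theorems of alternatives exist at all.

For the Farkas lemma over a closed cone the answer is classical. By Mirkil's theorem [4], the cone must be polyhedral; see [5] for the corresponding statement about duality gaps. Without closedness, the question leads to Fenchel's evenly convex sets [6]. Sets all of whose projections are evenly convex appear in Klee's separation theorems [7], but we do not know of an earlier description of their structure.

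Most other work takes one of three directions. It gives closedness conditions for a fixed matrix [8, 9, 10], proves individual theorems of alternatives [11, 12], or changes the form of the certificate [13, 14, 15].

Our aim is to answer the question for every finite dimensional convex cone. We consider certificates that consist of one multiplier vector and one set independent of the data. In the homogeneous case, the strong theorems correspond to the upward closed families of faces that respect an explicit relation between faces (Theorem 6). In the inhomogeneous case, there is a unique largest set of points that may be kept (Theorem 9).

Section 2 contains the notation and the closedness results we need. Section 3 gives the classification and a polyhedral interpolation theorem, which extends Mirkil's theorem to pairs of cones. It also gives complete lists for particular cones. In Section 4 we derive consequences for strong duality and for the optimal solution sets.

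## 2. Preliminaries

### 2.1. Cones and dual cones

A *convex cone* is a nonempty set $C\subseteq\mathbb R^n$ closed under addition and under multiplication by positive scalars. It need not contain the origin. We write
$$C^*=\{s\mid s^Tx\ge0\ \ \forall x\in C\},\qquad C^+=\{s\mid s^Tx>0\ \ \forall x\in C\}.$$
The letter $K$ always denotes a closed convex cone. Its linear span is $\operatorname{lin}(K)$, and $\operatorname{sub}(K)=K\cap(-K)$. Thus $\operatorname{sub}(K^*)=K^\perp$. The null space and the range of a matrix are denoted by $\mathcal N(\cdot)$ and $\mathcal S(\cdot)$.

We use the following standard facts [16], where $L$ is a linear subspace:
$$(K\cap L)^*=\operatorname{cl}(K^*+L^\perp),\qquad \operatorname{relint}(C)+\operatorname{cl}(C)=\operatorname{relint}(C).\tag{1}$$
Moreover, $A(K)$ is closed if and only if $K+\mathcal N(A)$ is closed.

**Lemma 1** (see [2, Lemma 7 and Theorem 8]). *We have $L\cap\operatorname{relint}(K)\ne\emptyset$ if and only if $L^\perp\cap K^*\subseteq K^\perp$. In that case $K^*+L^\perp$ is closed.*

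### 2.2. Faces and tangent spaces

A convex cone $C\subseteq K$ is an *upper cone* of $K$ if $C+K\subseteq C$.

If an upper cone meets a face $E$ of $K$, then it contains $\operatorname{relint}(E)$. Indeed, for $x\in C\cap E$ and $x'\in\operatorname{relint}(E)$ we have $x'-\varepsilon x\in E$ for small $\varepsilon>0$. Hence the upper cones are exactly the sets $\bigcup_{E\in\mathcal U}\operatorname{relint}(E)$, where $\mathcal U$ is a nonempty upward closed family of faces. Each of them has closure $K$.

For $x\in K$, the cone of feasible directions at $x$ is $K+\mathbb Rx$. The *tangent space* at $x$ is
$$\tan(x,K)=\operatorname{sub}(\operatorname{cl}(K+\mathbb Rx))=(K^*\cap x^\perp)^\perp.$$
It contains $\gamma'(0)$ for every differentiable curve $\gamma:(-1,1)\to K$ with $\gamma(0)=x$.

The cone $K$ is *nice* if $K^*+E^\perp$ is closed for every face $E$. Polyhedral, second order and semidefinite cones are nice [9].

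### 2.3. Primal and dual convex conic programs

By a *program over $K$* we mean the pair
$$p^*=\inf\{c^Tx\mid Ax=b,\ x\in K\},\qquad d^*=\sup\{b^Ty\mid A^Ty+s=c,\ s\in K^*\}.$$
We denote the primal feasible set by $\mathcal P$, the primal optimal solution set by $\mathcal P^*$, and the set of optimal dual slacks $s$ by $\tilde{\mathcal D}^*$. Feasible points satisfy $c^Tx-b^Ty=x^Ts\ge0$.

### 2.4. Closedness of the linear image

The closedness assertion of the next lemma goes back to Waksman and Epelman [8].

**Lemma 2.** *Let $y\in\operatorname{relint}(L^\perp\cap K^*)$. If $K^*+\mathbb Ry$ is closed, then $L$ meets $\operatorname{relint}(K\cap y^\perp)$ and $K^*+L^\perp$ is closed.*

*Proof.* Put $E=K\cap y^\perp$. By (1), $E^*=K^*+\mathbb Ry$. Hence $L^\perp\cap E^*=(L^\perp\cap K^*)+\mathbb Ry$. This is a linear subspace, so it lies in $E^\perp$. Apply Lemma 1 to $E$. ∎

We define the set of *generalized Slater points* of $K$ by
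$$\operatorname{Sl}(K)=\{x\in K\mid K^*+\mathbb Ry\text{ is closed for every }y\in K^*\cap x^\perp\}.$$
It contains $\operatorname{relint}(K)$ and is an upper cone of $K$.

For $y=(y_1,y_2)\in K_1^*\times K_2^*$ we have $(K_1^*\times K_2^*)+\mathbb Ry=(K_1^*+\mathbb Ry_1)\times(K_2^*+\mathbb Ry_2)$. Therefore
$$\operatorname{Sl}(K_1\times K_2)=\operatorname{Sl}(K_1)\times\operatorname{Sl}(K_2).\tag{2}$$

The following lemma is proved in the Appendix.

**Lemma 3.** *For $x\in K$ the following statements are equivalent:*

(i) *$x\in\operatorname{Sl}(K)$;*

(ii) *$K^*+W$ is closed for every linear subspace $W\subseteq x^\perp$;*

(iii) *$K+\mathbb Rx$ is polyhedral, and $K^*+E^\perp$ is closed for every face $E$ containing $x$.*

In particular, $0\in\operatorname{Sl}(K)$ if and only if $K$ is polyhedral. If $K$ has no face of dimension $\dim K-1$, then $\operatorname{Sl}(K)=\operatorname{relint}(K)$.

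## 3. Theorems of alternatives

### 3.1. Homogeneous systems

We call a convex cone $C$ with $0\notin C$ *admissible* if, for every matrix $A$ with $n$ columns, exactly one of the following statements is true:

I. $\exists x\in C:\ Ax=0$;

II. $\exists z:\ A^Tz\in C^+$.

The two statements never hold together. So $C$ is admissible if and only if $L^\perp$ meets $C^+$ for every linear subspace $L$ that misses $C$. Cones containing the origin are left out because I always holds for them.

**Remark 4.** Nothing is lost by using $C^+$ in II. Suppose that the alternatives are strong for all $A$ with some other set $D$, and let $s=A^Tz\in D$. Then II holds for the one-row matrix $s^T$, so $s^Tx\neq0$ on $C$. By convexity, $s$ or $-s$ lies in $C^+$. Thus $C$ is admissible.

**Lemma 5.** *Let $C$ be admissible and $K=\operatorname{cl}(C)$. Then $C=(C^+)^+$ and $C$ is an upper cone of $K$. The cone $C^+$ is admissible and has closure $K^*$. For every $x\in K\setminus C$ there is $s\in C^+$ with $s^Tx=0$.*

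*Proof.* The choice $L=\{0\}$ shows that $C^+\ne\emptyset$, so $C^+$ is an upper cone of $K^*$.

If $x\in(C^+)^+$, then $x^\perp$ misses $C^+$. Hence $tx\in C$ for some $t$, and necessarily $t>0$. This gives $C=(C^+)^+$, and so $C+K\subseteq C$. Exchanging $L$ and $L^\perp$ shows that $C^+$ is admissible.

Finally, let $x\in K\setminus C$. Since $C^+\neq\emptyset$, also $-x\notin C$. So the line $\mathbb Rx$ misses $C$, and $x^\perp$ meets $C^+$. ∎

We say that two faces $F\subseteq E$ of $K$ are *tied* if there are a face $H$ of $K$ and vectors $y,w$ such that
$$y\in H^*,\quad w\in\operatorname{cl}(H^*+\mathbb Ry)\setminus(H^*+\mathbb Ry),\quad E=H\cap y^\perp,\quad F=E\cap w^\perp.\tag{3}$$
By (1), the closure in (3) equals $E^*$. The relation depends only on $K$.

**Theorem 6.** *Let $C$ be a convex cone with $0\notin C$, and let $K=\operatorname{cl}(C)$. Then $C$ is admissible if and only if both of the following hold:*

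a) *$C$ is an upper cone of $K$;*

b) *whenever $F\subseteq E$ are tied and $C$ meets $E$, the cone $C$ also meets $F$.*

*Proof.* Let $C$ be admissible. Lemma 5 gives a). Suppose that (3) holds, that $x\in C\cap E$, and that $C\cap F=\emptyset$. The subspace $L=\operatorname{lin}(H)\cap y^\perp\cap w^\perp$ satisfies $L\cap K=F$, so it misses $C$. Hence there is
$$s=h+\alpha y+\beta w\in C^+,\qquad h\in H^\perp.$$
From $0<s^Tx=\beta w^Tx$ and $w\in E^*$ we get $\beta>0$. Since $s-h\in H^*$, it follows that $w\in H^*+\mathbb Ry$. This contradicts (3), and b) follows.

Conversely, assume a) and b), and let $L$ miss $C$. We use facial reduction [13], starting from $E_0=K$. If $E_j$ meets $C$, then $L$ misses $\operatorname{relint}(E_j)$. Lemma 1 gives $y_{j+1}\in L^\perp\cap E_j^*$ such that $E_{j+1}=E_j\cap y_{j+1}^\perp$ is a proper face of $E_j$. After some number $l\ge1$ of steps we reach a face $E_l$ that misses $C$. Choose such a sequence with $l$ as small as possible.

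Suppose that $l\ge2$, and put $H=E_{l-2}$, $y=y_{l-1}$, $w=y_l$. The cone $C$ meets $E_{l-1}$ and misses $E_l$, so these faces are not tied. Hence $w+ty\in H^*$ for some $t$. The vector $y'=w+(t+1)y$ lies in $L^\perp\cap H^*$, and
$$H\cap (y')^\perp=H\cap y^\perp\cap w^\perp=E_l.$$
So $y'$ can replace the last two vectors, contrary to minimality. Therefore $l=1$ and $y_1\in L^\perp\cap C^+$. ∎

Thus the admissible cones with closure $K$ correspond to the upward closed families of faces that contain $K$, omit $\operatorname{sub}(K)$, and never separate tied faces. A polyhedral cone has no tied faces. For many other cones, condition b) reduces to a comparison of tangent spaces.

**Theorem 7.** *Let $C$ be an upper cone of $K$ with $0\notin C$. If $C$ is admissible, then*
$$\tan(x,K)\subseteq\operatorname{cl}(E+\mathbb Rx)\tag{4}$$
*for every $x\in K\setminus C$ and every face $E$ that contains $x$ and meets $C$. If $K^*$ is nice, the converse also holds.*

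*Proof.* Let $C$ be admissible. Take $\bar x\in C\cap E$, $v\in\tan(x,K)$ and $t\in\mathbb R$, and put $u=\bar x+tv$. The set $C^+\cap x^\perp$ is nonempty by Lemma 5, and each of its elements is positive on $u$. Hence the span of $x$ and $u$ contains a point $\alpha u+\beta x\in C$, and $\alpha>0$. So $\bar x+tv\in C+\mathbb Rx$ for all $t$.

Fix $t>0$. For large $\lambda$, both vectors $\bar x\pm tv+\lambda x$ lie in $K$. Their sum lies in the face $E$, so both lie in $E$. Thus $v+\bar x/t\in E+\mathbb Rx$, and letting $t\to\infty$ gives (4).

Conversely, assume (4), let $K^*$ be nice, and let $L$ miss $C$. The set
$$V=\{v\mid C+\mathbb Rv\subseteq C+L\}$$
is a linear subspace containing $L$. It misses $C$, because $0\notin C+L$. Take $x\in\operatorname{relint}(V\cap K)$ and put $G=K^*\cap x^\perp$, so that $G^\perp=\tan(x,K)$.

We claim that $G^\perp\subseteq V$. Let $\bar x\in C$, and let $E$ be the face with $\bar x+x\in\operatorname{relint}(E)$. It contains $x$ and $\bar x$, and $\bar x\in\operatorname{relint}(E+\mathbb Rx)$. For $v\in G^\perp$, (4) and (1) give
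$$\bar x+v\in\operatorname{relint}(E)+\mathbb Rx\subseteq C+\mathbb Rx\subseteq C+L.$$
This proves the claim.

Since $K^*$ is nice, $G^*=K+G^\perp$. Every $v\in V\cap G^*$ is therefore of the form $k+g$ with $g\in G^\perp$ and $k\in V\cap K$. The elements of $G$ vanish at $x$, and hence on all of $V\cap K$. So $v\in G^\perp$. Lemma 1 now gives $s\in V^\perp\cap\operatorname{relint}(G)$.

If $s^T\bar x=0$ for some $\bar x\in C$, then $\bar x\in G^\perp\subseteq V$, which is impossible. Thus $s\in L^\perp\cap C^+$. ∎

If $K$ rather than $K^*$ is nice, Theorem 7 can be applied to $C^+$, by Lemma 5. Niceness has a similar role in Pataki's closedness criterion [9].

### 3.2. Theorems of Farkas type

Let $C$ be a convex cone with closure $K$; now $0\in C$ is allowed. We call $C$ a *Farkas cone* if, for all $A$ and $b$, exactly one of the following statements is true:

I. $\exists x\in C:\ Ax=b$;

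II. $\exists z:\ A^Tz\in K^*,\ b^Tz<0$, or $\exists z:\ A^Tz\in C^+,\ b^Tz\le0$.

This says precisely that $C\times(0,\infty)$ is admissible. By Remark 4, no other fixed condition on $(A^Tz,b^Tz)$ yields further cones. The choices $C=K$ and $C=\operatorname{relint}(K)$ give the alternatives of [2, Theorems 9 and 10].

**Lemma 8.** *Every upper cone $C$ of $K$ with $0\notin C$ and $C\subseteq\operatorname{Sl}(K)$ is admissible.*

*Proof.* Let $L$ miss $C$, and take $y\in\operatorname{relint}(L^\perp\cap K^*)$. Suppose that $y^Tx=0$ for some $x\in C$. Then $K^*+\mathbb Ry$ is closed and $\operatorname{relint}(K\cap y^\perp)\subseteq C$. By Lemma 2, $L$ meets $C$, a contradiction. Hence $y\in C^+$. ∎

**Theorem 9.** *A convex cone $C$ with closure $K$ is a Farkas cone if and only if*
$$C+K\subseteq C\subseteq\operatorname{Sl}(K).$$
*In particular, $\operatorname{relint}(K)$ is the smallest and $\operatorname{Sl}(K)$ is the largest Farkas cone with closure $K$.*

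*Proof.* Put $\hat C=C\times(0,\infty)$ and $\hat K=K\times\mathbb R_+$. If the inclusions hold, then $\hat C$ is admissible by (2) and Lemma 8.

Conversely, let $\hat C$ be admissible. Theorem 6 a) gives $C+K\subseteq C$. Suppose that $x\in C\setminus\operatorname{Sl}(K)$. Choose $y\in K^*\cap x^\perp$ and $w\in\operatorname{cl}(K^*+\mathbb Ry)\setminus(K^*+\mathbb Ry)$.

The face $H=\hat K$ and the vectors $(y,0)$ and $(w,1)$ define tied faces $F\subseteq E$ of $\hat K$. The face $E$ contains $(x,1)\in\hat C$. Since $w$ is nonnegative on $K\cap y^\perp$, every point of $F$ has last coordinate zero. This contradicts Theorem 6 b). ∎

One might try to rescue the Farkas lemma by enlarging both cones and requiring only that at least one system be solvable. The next theorem shows that every such statement follows from the polyhedral Farkas lemma.

**Theorem 10** (Polyhedral interpolation). *Let $C,D\subseteq\mathbb R^n$ be convex cones containing the origin. The following statements are equivalent:*

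(i) *for all $A$ and $b$, there is $x\in C$ with $Ax=b$, or there is $z$ with $A^Tz\in D$ and $b^Tz<0$;*

(ii) *$(D\cap U^\perp)^*\subseteq C+U$ for every linear subspace $U$;*

(iii) *there is a polyhedral cone $Q$ with $Q\subseteq C$ and $Q^*\subseteq D$.*

*Proof.* The Farkas lemma for $Q$ gives (iii) ⇒ (i). For (i) ⇒ (ii), let $v\in(D\cap U^\perp)^*$, choose $A$ with $\mathcal N(A)=U$, and put $b=Av$. The second system is unsolvable, so $v\in C+U$.

We prove (ii) ⇒ (iii) by induction on $n$; the case $n=0$ is trivial. For every unit vector $u$ we find a neighbourhood $N_u$ and a finite set $D_u\subseteq D$ such that
$$N_u\cap D_u^*\subseteq C.\tag{5}$$
If $u\notin D^*$, choose $s\in D$ with $s^Tu<0$. Then take $D_u=\{s\}$ and $N_u=\{v\mid s^Tv<0\}$.

If $u\in D^*$, then $u\in C$ by (ii) with $U=\{0\}$. Let $\pi$ be the orthogonal projection onto $u^\perp$. Applying (ii) to the subspaces $U+\mathbb Ru$ with $U\subseteq u^\perp$, we see that $\pi(C)$ and $D\cap u^\perp$ satisfy (ii) in the space $u^\perp$.

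By induction, there is a polyhedral cone $Q'\subseteq\pi(C)$ whose dual in $u^\perp$ is generated by a finite set $D_u\subseteq D\cap u^\perp$. Lift the finitely many generators of $Q'$ to points of $C$. Together with $u$, they generate a polyhedral cone $P\subseteq C$, and
$$D_u^*=Q'+\mathbb Ru=P+\mathbb Ru.$$
The cone $P+\mathbb Ru$ is defined by the inequalities of $P$ that are active at $u$. It therefore coincides with $P$ near $u$, which gives (5).

Finitely many neighbourhoods $N_u$ cover the unit sphere. Let $D_0$ be the union of the corresponding sets $D_u$. Then $Q=D_0^*$ is polyhedral, and $Q\subseteq C$ by (5). Its dual is generated by $D_0$, so $Q^*\subseteq D$. ∎

For $C=K$ and $D=K^*$, statement (ii) says that all linear images of $K$ are closed, and (iii) says that $K$ is polyhedral.

Over a product of non-polyhedral cones, every homogeneous theorem comes from a primal or a dual Farkas cone.

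**Theorem 11.** *Let $K=K_1\times K_2$, where neither factor is polyhedral, and let $C$ be admissible with closure $K$. Then $C\subseteq\operatorname{Sl}(K)$ or $C^+\subseteq\operatorname{Sl}(K^*)$.*

*Proof.* Suppose that $(x_1,x_2)\in C$ and $x_1\notin\operatorname{Sl}(K_1)$. Choose $y\in K_1^*\cap x_1^\perp$, a vector $w\in\operatorname{cl}(K_1^*+\mathbb Ry)\setminus(K_1^*+\mathbb Ry)$, and $e\in\operatorname{relint}(K_2^*)$.

Apply Theorem 6 b) with $H=K$ and the vectors $(y,0)$ and $(w,e)$. We obtain $(x_1',x_2')\in C$ with $e^Tx_2'=0$, that is, with $x_2'\in\operatorname{sub}(K_2)$. Hence $(x_1',0)\in C$. Since $0\notin\operatorname{Sl}(K_2)$, the same argument in the second factor gives a point $(0,x_2'')\in C$.

By (2) and symmetry, if $C\not\subseteq\operatorname{Sl}(K)$, then $C$ meets both $K_1\times\{0\}$ and $\{0\}\times K_2$. The analogous statement holds for $C^+$. If both inclusions failed, $C$ and $C^+$ would contain orthogonal vectors, which is impossible. ∎

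### 3.3. Particular cones

Let $\operatorname{Pos}_{n,2d}$ be the cone of nonnegative forms of degree $2d$ in $n$ variables, and let $\Sigma_{n,2d}$ be the cone of sums of squares. For $d=1$ both are the semidefinite cone of order $n$. The next theorem is proved in the Appendix.

**Theorem 12.** *Let $n\ge2$, $d\ge1$ and $(n,d)\ne(2,1)$, and let $K$ be $\operatorname{Pos}_{n,2d}$ or $\Sigma_{n,2d}$. The only admissible cones with closure $K$ are $\operatorname{int}(K)$ and $K\setminus\{0\}$. Moreover, $\operatorname{Sl}(K)=\operatorname{int}(K)$ and $\operatorname{Sl}(K^*)=\operatorname{int}(K^*)$.*

For these cones, no boundary point can be added to the strong theorems of [2].

Copositive programming behaves differently. Let $\mathrm{COP}$ be the cone of symmetric $n\times n$ matrices $X$ with $v^TXv\ge0$ for all $v\ge0$. Its dual $\mathrm{CP}$, with respect to the trace inner product, is generated by the matrices $vv^T$ with $v\ge0$. The *graph* of a symmetric matrix $S$ has the edges $\{i,j\}$ with $i\ne j$ and $S_{ij}\neq0$. Put
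$$\mathrm{CP}^\circ=\{S\mid S-\varepsilon I\in\mathrm{CP}\text{ for some }\varepsilon>0\}.$$

**Theorem 13.** *Let $n\ge3$. The admissible cones with closure $\mathrm{CP}$ are exactly $\mathrm{CP}\setminus\{0\}$ and the cones*
$$D_{\mathcal U}=\{S\in\mathrm{CP}^\circ\mid\text{the graph of }S\text{ belongs to }\mathcal U\},$$
*where $\mathcal U$ is a nonempty family of graphs on $\{1,\dots,n\}$ closed under adding edges. Moreover, $\operatorname{Sl}(\mathrm{CP})=\mathrm{CP}^\circ$ and $\operatorname{Sl}(\mathrm{COP})=\operatorname{int}(\mathrm{COP})$.*

*Proof.* *Step 1: the listed cones are admissible.* Let $N\in\mathrm{COP}$ have zero diagonal, so that its entries are nonnegative. We show that $\mathrm{COP}+\mathbb RN$ is closed, using the argument of Motzkin and Straus [17].

Let $Y$ lie in the closure. Then $v^TYv\ge0$ whenever $v\ge0$ and $v^TNv=0$. Choose $t$ so large that $(e_i-e_j)^T(Y+tN)(e_i-e_j)<0$ whenever $N_{ij}>0$. Let $v$ minimize $v^T(Y+tN)v$ over the standard simplex. Strict concavity along $e_i-e_j$ gives $v_iv_j=0$ whenever $N_{ij}>0$. So $v^TNv=0$, the minimum is nonnegative, and $Y+tN\in\mathrm{COP}$.

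A copositive matrix orthogonal to a point of $\mathrm{CP}^\circ$ has zero diagonal. Hence $\mathrm{CP}^\circ\subseteq\operatorname{Sl}(\mathrm{CP})$. Each $D_{\mathcal U}$ is an upper cone, so it is admissible by Lemma 8. The cone $\mathrm{CP}\setminus\{0\}$ is admissible by Lemma 1.

*Step 2: a dichotomy.* Let $D$ be admissible with closure $\mathrm{CP}$, and put $C=D^+$. For a nonzero $v\ge0$ let $E_v=\{X\in\mathrm{COP}\mid v^TXv=0\}$. Call $v$ *active* if $E_v$ meets $C$.

Every $Z\in E_v$ satisfies $Zv\ge0$. Let $v$ be active, $X\in E_v\setminus C$ and $Y\in\tan(X,\mathrm{COP})$. Applying (4) to $\pm Y$, we get
$$(Xv)_i=0\ \Longrightarrow\ (Yv)_i=0.\tag{6}$$
Now let $a\ne0$ be orthogonal to an active $v$. The matrices $X=aa^T$ and $Y=av^T+va^T$ violate (6), although $Y$ is the derivative at $t=0$ of $(a+tv)(a+tv)^T$. Hence $aa^T\in C$.

Since $n\ge3$, we can choose $a$ orthogonal to $v$ and to any other given vector. So either all nonzero $v\ge0$ are active, or none is. In the second case $C=\operatorname{int}(\mathrm{COP})$ and $D=\mathrm{CP}\setminus\{0\}$.

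*Step 3: the case where all vectors are active.* Step 2 gives $e_je_j^T\in C$ for all $j$, so every $S\in D$ has a positive diagonal. Fix $S\in D$, a copositive $X$ orthogonal to $S$, and an index $j$. Then $X\notin C$.

Writing $S$ as a sum of matrices $vv^T$, we find $v\ge0$ with $v_j>0$ and $X\in E_v$. It follows that $(Xv)_j=0$. The derivative at $t=0$ of $(I+te_je_j^T)X(I+te_je_j^T)$ is $Y=e_je_j^TX+Xe_je_j^T$, and $(Yv)_j=X_{jj}v_j$. By (6), $X_{jj}=0$.

Thus all matrices in $\mathrm{COP}\cap S^\perp$ have zero diagonal, and $S\in\operatorname{Sl}(\mathrm{CP})$ by Step 1. By Lemma 3, the cone $\mathrm{CP}+\mathbb RS$ is closed. It therefore equals $(\mathrm{COP}\cap S^\perp)^*$, which contains $-I$. Hence $S\in\mathrm{CP}^\circ$.

In the same way, $\mathrm{CP}+\mathbb RI$ is the cone of all matrices with nonnegative off-diagonal entries. Let $S'=Z+\varepsilon I$, with $Z\in\mathrm{CP}$ and $\varepsilon>0$, and suppose that the graph of $S'$ contains that of $S$. Then $Z-\delta S+tI\in\mathrm{CP}$ for some $\delta,t>0$. For small $\theta>0$,
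$$S'-\theta\delta S=\theta(Z-\delta S+tI)+(1-\theta)Z+(\varepsilon-\theta t)I\in\mathrm{CP}.$$
So $S'\in D$. This proves $D=D_{\mathcal U}$, where $\mathcal U$ consists of the graphs that contain the graph of some member of $D$.

*Step 4: the generalized Slater points.* The matrix $-(e_1e_2^T+e_2e_1^T)$ lies in the closure of $\mathrm{COP}+\mathbb Re_1e_1^T$, but not in this cone. Hence $e_2e_2^T\notin\operatorname{Sl}(\mathrm{CP})$, and $e_1e_1^T\notin\operatorname{Sl}(\mathrm{COP})$ by Lemma 3.

Both upper cones therefore omit the origin, and they are admissible by Lemma 8. Steps 1 to 3 leave only $\operatorname{Sl}(\mathrm{CP})=\mathrm{CP}^\circ$ and $\operatorname{Sl}(\mathrm{COP})=\operatorname{int}(\mathrm{COP})$. ∎

Table 1 collects the results. The Dedekind number $M(k)$ counts the upward closed families of subsets of a $k$-element set, including the empty family. The first two rows follow from Theorems 6 and 7 and Lemma 3.

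The last row follows from (2), Lemma 8 and Theorem 11. Each case of Theorem 11 contributes $M(k)-1$ cones. The cases are disjoint here, because $C\subseteq\operatorname{Sl}(K)$ implies $C^+\supseteq(K_0^*\setminus\{0\})\times\mathbb R^k_+$.

**Table 1.** Admissible cones with closure $K$ and generalized Slater points. Here $K_0$ is a product of at least two cones, each semidefinite of order at least 2 or second order of dimension at least 3.

| $K$ | Number of admissible cones | $\operatorname{Sl}(K)$ |
|---|---|---|
| $\mathbb R^k_+$ | $M(k)-2$ | $K$ |
| second order cone of dimension $\ge3$ | one for each set of extreme rays | $\operatorname{int}(K)$ |
| cones of Theorem 12 and their duals | $2$ | $\operatorname{int}(K)$ |
| $\mathrm{COP}$, $n\ge3$ | $M(n(n-1)/2)$ | $\operatorname{int}(K)$ |
| $\mathrm{CP}$, $n\ge3$ | $M(n(n-1)/2)$ | $\mathrm{CP}^\circ$ |
| $K_0\times\mathbb R^k_+$ | $2M(k)-2$ | $\operatorname{int}(K_0)\times\mathbb R^k_+$ |

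## 4. Strong duality

The Slater condition asks for a feasible point in $\operatorname{relint}(K)$. The largest set that can replace $\operatorname{relint}(K)$ is the largest Farkas cone. The sufficiency below is a consequence of the closedness condition of [8].

**Theorem 14.** *For $x\in K$ the following statements are equivalent:*

(i) *$x\in\operatorname{Sl}(K)$;*

(ii) *every program over $K$ with $x\in\mathcal P$ and finite $p^*$ has $p^*=d^*$ and $\tilde{\mathcal D}^*\neq\emptyset$;*

(iii) *every program over $K$ with $x\in\mathcal P$ and finite $p^*$ has $p^*=d^*$.*

*Proof.* Assume (i). Put $\hat K=K\times\mathbb R_+$ and $L=\{(v,\tau)\mid Av=\tau b\}$. The vector $(c,-p^*)$ is nonnegative on $\hat K\cap L$. The subspace $L$ contains $(x,1)\in\operatorname{Sl}(\hat K)$, so $\hat K^*+L^\perp$ is closed by Lemma 3. By (1),
$$(c,-p^*)=(s,\sigma)+(A^Ty,-b^Ty),\qquad s\in K^*,\ \sigma\ge0.$$
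Weak duality now gives (ii), and (ii) implies (iii).

Assume (iii). Let $y\in K^*\cap x^\perp$ and $w\in\operatorname{cl}(K^*+\mathbb Ry)$. The problem $\inf\{w^Tv\mid y^Tv=0,\ v\in K\}$ has value $0$, and $x$ is feasible for it. Its dual is therefore feasible, which means that $w\in K^*+\mathbb Ry$. ∎

**Corollary 15.** *Let $n\ge3$. Suppose that a program over $\mathrm{CP}$ has finite $p^*$ and a feasible matrix in $\mathrm{CP}^\circ$. Then $p^*=d^*$ and the copositive dual has an optimal solution. Every matrix in $\mathrm{CP}\setminus\mathrm{CP}^\circ$ is feasible in some program over $\mathrm{CP}$ with finite $p^*>d^*$.*

For example, the corollary applies whenever a positive multiple of $I$ is feasible. The constraints may force off-diagonal entries to vanish, and so exclude all interior points.

The classification also determines the valid versions of two statements about optimal solution sets.

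**Theorem 16.** *Let $C$ be a convex cone with closure $K$ and $0\notin C$. The following statements are equivalent:*

(i) *$C$ is admissible;*

(ii) *in every program over $K$ with $\mathcal P\neq\emptyset$ and $\tilde{\mathcal D}^*\ne\emptyset$, the set $\mathcal P$ meets $C$ if and only if $\tilde{\mathcal D}^*$ has no recession direction in $C^+$;*

(iii) *in every program over $K$ with $\mathcal P^*\neq\emptyset$, $\tilde{\mathcal D}^*\ne\emptyset$ and $p^*=d^*$, exactly one of the sets $\mathcal P^*\cap C$ and $\tilde{\mathcal D}^*\cap C^+$ is nonempty.*

*Proof.* For $b=0$ and $c=0$, both (ii) and (iii) reduce to (i).

Assume (i). If $x\in K$ and $u+tx\in C$, then for small $\varepsilon>0$
$$x+\varepsilon u=\varepsilon(u+tx)+(1-\varepsilon t)x\in C.\tag{7}$$
The same holds for $K^*$ and $C^+$.

For (ii), take $x\in\mathcal P$ and $L=\mathcal N(A)+\mathbb Rx$. By (7), $L$ meets $C$ if and only if $\mathcal P$ does. The recession cone of $\tilde{\mathcal D}^*$ is $L^\perp\cap K^*$, and (ii) follows.

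For (iii), take $x\in\mathcal P^*$, $s\in\tilde{\mathcal D}^*$ and $L=(\mathcal N(A)\cap s^\perp)+\mathbb Rx$. Since $x^Ts=0$, we have $L^\perp=(\mathcal S(A^T)\cap x^\perp)+\mathbb Rs$. If $L$ meets $C$, then (7) gives a feasible point of $C$ orthogonal to $s$, and such a point is optimal. Otherwise $L^\perp$ meets $C^+$, and we obtain an optimal slack in $C^+$ in the same way. Both cannot occur, because optimal pairs are orthogonal. ∎

For solid $K$ and $C=\operatorname{int}(K)$, statement (ii) is the link between strict feasibility and bounded optimal sets studied in [2]. For $K=\mathbb R^n_+$ and $C=\{x\ge0\mid x_i>0\}$, statement (iii) is the strict complementarity theorem of Goldman and Tucker [18].

Finally, Theorem 10 identifies the pairs of points that can both be optimal in spite of a positive gap.

**Theorem 17.** *Let $x\in K$, $s\in K^*$ and $x^Ts>0$. Exactly one of the following statements is true:*

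I. *there is a polyhedral cone $Q$ with $Q\subseteq K+\mathbb Rx$ and $Q^*\subseteq K^*+\mathbb Rs$;*

II. *there is a program over $K$ with $x\in\mathcal P^*$ and $s\in\tilde{\mathcal D}^*$.*

*Proof.* Put $C=K+\mathbb Rx$ and $D=K^*+\mathbb Rs$. Suppose that $x$ and $s$ are feasible in a program with $\mathcal N(A)=L$. They are both optimal if and only if
$$s\in(L\cap C)^*,\qquad x\in(L^\perp\cap D)^*.\tag{8}$$

Suppose that I and II hold. The polyhedral cone $P=\{v\in Q+\mathbb Rx\mid s^Tv\ge0\}$ contains $x$. Its dual $P^*=(Q^*\cap x^\perp)+\mathbb R_+s$ contains $s$. Moreover, $P+\mathbb Rx\subseteq C$ and $P^*+\mathbb Rs\subseteq D$. By (8), $x$ and $s$ remain optimal when $K$ is replaced by $P$. Linear programming duality gives $x^Ts=0$, a contradiction.

Suppose that I fails. By Theorem 10, there are a subspace $U$ and a vector $v\in(D\cap U^\perp)^*\setminus(C+U)$. This remains true if we replace $U$ by $U+\mathbb Rx$ and then add a multiple of $x$ to $v$. So we may assume that $x\in U$ and $s^Tv=-1$. Put $L=(U\cap s^\perp)+\mathbb Rv$.

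If $u+tv\in C$ with $u\in U\cap s^\perp$, then $t\le0$. Hence $s^T(u+tv)\ge0$.

If $w\in L^\perp\cap D$, put $\theta=x^Tw/x^Ts$. The vector $w-\theta s\in D$ is orthogonal to $x$ and to $U\cap s^\perp$, and therefore to $U$. Hence $\theta=v^T(w-\theta s)\ge0$.

Thus (8) holds. Statement II follows by taking $\mathcal N(A)=L$, $b=Ax$ and $c=s$. ∎

## 5. Conclusions

We have classified the strong theorems of alternatives for linear systems over a fixed convex cone, with one multiplier vector and a certificate set independent of the data. For the cones of Theorem 12, the relative interior theorems of [2] are the only ones. The completely positive cone admits further theorems, and these yield strong duality under a condition strictly weaker than Slater's.

The classification does not cover certificates with several multiplier vectors, such as those in [14], or theorems restricted to special matrices. The sufficiency of the tangent criterion (4) is proved only when $K^*$ is nice. Theorems 6, 9 and 10 need no such assumption.

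## Appendix A. Remaining proofs

*Proof of Lemma 3.* Lemma 2 with $L^\perp=W$ gives (i) ⇒ (ii).

Assume (ii). Taking $W=E^\perp$ gives the second part of (iii). Put $G=K^*\cap x^\perp$. For every subspace $W\subseteq x^\perp$, the cone $G+W=(K^*+W)\cap x^\perp$ is closed. By Mirkil's theorem [4], a closed convex cone all of whose linear images are closed is polyhedral. So $G$ is polyhedral.

Let $v\in G^*$. The image of $K^*$ under $s\mapsto(x^Ts,v^Ts)$ is closed by (ii), and it does not contain $(0,-1)$. Separation gives $\alpha x+\beta v\in K$ with $\beta>0$. Hence $K+\mathbb Rx=G^*$, which is polyhedral.

Assume (iii). Let $y\in G$ and $E=K\cap y^\perp$. The cone $G=(K+\mathbb Rx)^*$ is polyhedral, so (1) gives $G+\mathbb Ry=(E+\mathbb Rx)^*\supseteq E^\perp$. Therefore $K^*+\mathbb Ry=K^*+E^\perp$, which is closed. ∎

*Proof of Theorem 12.* Both listed cones are admissible by Lemma 1. Let $C$ be admissible with closure $K$, and put $D=C^+$.

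Let $\mathcal H_d$ be the space of forms of degree $d$. Call $p\ne0$ a *simple zero* of a form $q$ if $q(p)=0$ and $\nabla q(p)\neq0$. Any two non-proportional points $p,p'$ are simple zeros of a common $q\in\mathcal H_d$. To see this, take a linear form $m$ that vanishes at neither point. If $n\ge3$, multiply $m^{d-1}$ by a nonzero linear form vanishing at both. If $n=2$, multiply $m^{d-2}$ by two nonzero linear forms, one vanishing at each.

*Nonnegative forms.* Put $E_p=\{f\in K\mid f(p)=0\}$. All forms in $\operatorname{lin}(E_p)$ have zero gradient at $p$. The cone $K^*$ is generated by point evaluations, so $\tan(f,K)$ consists of the forms that vanish at all real zeros of $f$.

Call a zero $p$ of $f\in K$ *good* if it is a simple zero of some $g\in\tan(f,K)$. By (4), if $p$ is a good zero of $f$, then $f\in C$ if and only if $E_p$ meets $C$.

Every nonzero boundary form $f$ has a good zero. Indeed, let $r\le2d-1$ be the largest order such that all partial derivatives of order $r$ vanish at all real zeros of $f$. One such derivative $h$ has a simple zero $p$ among the zeros of $f$. Take $g(x)=h(x)(p^Tx)^r$.

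For $p,p',q,m$ as above, both points are good zeros of $q^2$, as $g=qm^d$ shows. So either all faces $E_p$ meet $C$, or none does. Accordingly, $C=K\setminus\{0\}$ or $C=\operatorname{int}(K)$.

*Sums of squares.* For $\ell\in K^*$ put
$$W_\ell=\{q\in\mathcal H_d\mid\ell(q^2)=0\}=\{q\in\mathcal H_d\mid\ell(qr)=0\ \ \forall r\in\mathcal H_d\}.$$
Let $\xi$ range over the operators $x_i\,\partial/\partial x_j$. The space $\mathcal H_d$ has no nonzero proper subspace invariant under all of them. We need three facts.

(a) *If $\ell\in K^*\setminus D$, $q\in W_\ell$ and $q^2\notin C$, then $\xi q\in W_\ell$.* The face $K\cap\ell^\perp$ contains $q^2$ and meets $C$. For $r\in\mathcal H_d$ we have $qr\in\tan(q^2,K)$. By (4), $qr$ is a linear combination of squares of elements of $W_\ell$. The functional $\ell\circ\xi$ vanishes on such squares. Hence $0=\ell(\xi(qr))=\ell(r\,\xi q)$.

(b) *Every subspace $W\subseteq\mathcal H_d$ of dimension at least two is spanned by forms with a simple zero.* For independent $q_1,q_2\in W$, the ratio $q_1/q_2$ has a nonzero gradient at some point $p$. Then $p$ is a simple zero of $q_1-tq_2$, where $t=q_1(p)/q_2(p)$. Having a simple zero is an open condition, so such forms span $W$.

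(c) *If $\ell$ spans an extreme ray of $K^*$, then $\dim W_\ell\ge2$* (compare [19]). If $\ell'$ vanishes on all products $qr$ with $q\in W_\ell$ and $r\in\mathcal H_d$, then $\ell\pm\varepsilon\ell'\in K^*$ for small $\varepsilon$. So $\ell'\in\mathbb R\ell$, and these products span a hyperplane. If $\dim W_\ell\le1$, then $\dim\mathcal H_{2d}\le\dim\mathcal H_d+1$, which our assumptions on $n$ and $d$ exclude.

Let $\delta_p$ denote evaluation at $p\neq0$. By (a), if $\delta_p\notin D$ and $p$ is a simple zero of $q$, then $q^2\in C$. Choosing $q$ with simple zeros $p$ and $p'$, we see that $\delta_p\notin D$ implies $\delta_{p'}\notin D$. So $D$ contains all point evaluations or none.

Suppose that it contains all of them. Then $q^2\notin C$ whenever $q$ has a simple zero. If an extreme $\ell$ were outside $D$, facts (a)–(c) would make $W_\ell$ a nonzero invariant subspace. This would force $\ell=0$. Hence $D=K^*\setminus\{0\}$ and $C=\operatorname{int}(K)$.

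Suppose that it contains none. Then $q^2\in C$ whenever $q$ has a simple zero. By (b), $\dim W_\ell\le1$ for all $\ell\in D$. By (c), $D$ contains no extreme ray of $K^*$.

Assume that $q\ne0$ and $q^2\notin C$. Lemma 5 gives $\ell\in D$ with $W_\ell=\mathbb Rq$. Write $\ell$ as a sum of extreme elements $\ell_i$. By (a), $\xi q\in\bigcap_iW_{\ell_i}=\mathbb Rq$ for all $\xi$, which is impossible. Hence $C$ contains all nonzero squares, and $C=K\setminus\{0\}$.

*Generalized Slater points.* For either cone, take $p,q,m$ as above. The form $qm^d$ lies in the closure of $K+\mathbb Rq^2$. It does not lie in this cone, since $qm^d+tq^2$ has a simple zero for every $t$. Thus $\delta_p\notin\operatorname{Sl}(K^*)$, and $q^2\notin\operatorname{Sl}(K)$ by Lemma 3.

Both upper cones therefore omit the origin, and they are admissible by Lemma 8. By the first part of the theorem and Lemma 5, they are $\operatorname{int}(K^*)$ and $\operatorname{int}(K)$. ∎

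## References

[1] O. L. Mangasarian, Nonlinear Programming, McGraw-Hill, 1969.

[2] M. Trnovská, J. Hrdina, Duality aspects in convex conic programming, preprint.

[3] Z.-Q. Luo, J. F. Sturm, S. Zhang, Duality results for conic convex programming, technical report, Econometric Institute, Erasmus University Rotterdam (1997).

[4] H. Mirkil, New characterizations of polyhedral cones, Canadian Journal of Mathematics 9 (1957) 1–4.

[5] A. Shapiro, A. Nemirovski, Duality of linear conic problems, technical report, Georgia Institute of Technology (2003).

[6] W. Fenchel, A remark on convex sets and polarity, Communications du Séminaire Mathématique de l'Université de Lund, Tome Supplémentaire (1952) 82–89.

[7] V. Klee, Maximal separation theorems for convex sets, Transactions of the American Mathematical Society 134 (1968) 133–147.

[8] Z. Waksman, M. Epelman, On point classification in convex sets, Mathematica Scandinavica 38 (1976) 83–96.

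[9] G. Pataki, On the closedness of the linear image of a closed convex cone, Mathematics of Operations Research 32 (2007) 395–412.

[10] B. F. Lourenço, A weak constraint qualification for conic programs and a problem on duality gap, arXiv:1504.05630 (2015).

[11] T. Ajayi, A. Gupte, A. Khademi, A. Schaefer, On strong duality, theorems of the alternative, and projections in conic optimization, arXiv:2009.06550 (2020).

[12] Yu. Nesterov, Theorem of alternative for extended homogeneous linear system and its application in conic optimization, arXiv:2603.21500 (2026).

[13] J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, Journal of Mathematical Analysis and Applications 83 (1981) 495–530.

[14] M. Liu, G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Mathematical Programming 167 (2018) 435–480.

[15] C. Pouchol, E. Trélat, C. Zhang, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel–Rockafellar duality, arXiv:2603.11859 (2026).

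[16] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[17] T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canadian Journal of Mathematics 17 (1965) 533–540.

[18] A. J. Goldman, A. W. Tucker, Theory of linear programming, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53–97.

[19] G. Blekherman, Nonnegative polynomials and sums of squares, Journal of the American Mathematical Society 25 (2012) 617–635.
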